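# Iterated Admissibility in Multiplayer Discounted-Sum Games: Three Rounds Are Undecidable, Two Are Decidable for Discount Factors 1/p

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterated elimination of weakly dominated strategies in multiplayer turn-based games on finite graphs with discounted-sum payoffs. All strategies, including dominating ones, are pure. First, we observe that every finite round leaves survivors. Second, when the discount factor is $1/p$ for an integer $p\ge2$, we prove that the strategies surviving two rounds form an effectively regular set, for any number of players. Model checking and synthesis are then decidable. Finally, for every rational discount factor and a fixed, large number of players, we prove that it is undecidable whether some outcome surviving three rounds visits a given vertex. The same holds for every later round and for the limit. From the fourth round on, the best surviving payoff cannot even be approximated.

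## 1 Introduction

A component of a reactive system can expect the other components to avoid dominated strategies. If this expectation is shared, further strategies become dominated, and the elimination can be repeated. Berwanger [3] showed that this process is well behaved in infinite games with Boolean objectives. For $\omega$-regular objectives, Brenguier, Raskin and Sassolas [8] gave algorithms for its result. A single round already yields a useful synthesis rule [7].

Brenguier, Pérez, Raskin and Sankur [6] treated the first round for quantitative objectives. They characterized admissible strategies by antagonistic and cooperative values, and proposed iteration as future work. They also found an obstacle: a dominated strategy need not lie below any admissible one. Basset et al. [2] respond to it by comparing chains of strategies, and Apt and Simon [1] study iteration in games whose plays are all finite.

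The obstacle is absent for discounted sums, as shown by Cadilhac, Pérez and van den Bogaard [9, Thm. 2]. Discounted payoffs are also continuous, and their zero-sum values can be approximated by truncating the game. They are thus a natural setting for an algorithmic theory of iterated admissibility. To our knowledge, the published results on them concern the first round only.

**Main contributions.** After checking that every finite round leaves survivors (Thm. 2), we prove the following.

- For discount factors $1/p$, the strategies that survive two rounds form an effectively regular set (Thm. 3). Model checking and synthesis under two rounds are therefore decidable (Cor. 12).
- For every rational discount factor, reachability under three rounds is undecidable (Thm. 7). The number of players is a large absolute constant.
- With a constant number of players, undecidability extends to each later round and to the limit, even in games where elimination stops after four rounds. There it also rules out approximation (Thm. 13).

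For discount factors $1/p$, this determines exactly how many rounds can be analysed algorithmically.

**Example.** Adam can take payoff $1$ or let Eve choose *left* or *right*. On either side he then takes $0$, or makes a bet that an indifferent third player resolves to $+2$ or $-2$. Eve's payoffs are as follows.

| | Adam bets | Adam takes $0$ |
|---|---|---|
| left | 3 | 1 |
| right | 0 | 2 |

Every outcome survives the first round, so no antagonistic or cooperative value changes. However, an admissible Adam who lets Eve move must bet on at least one side. Against such strategies *left* dominates *right*. Hence the second round cannot be computed from the surviving outcomes and their values alone, as the sketch in [6, Sec. 6] suggests.

That a declined option signals later behaviour is the forward induction idea of Kohlberg and Mertens [10]. Here it correlates choices in different branches. We show that the correlations created by one round can be analysed with finitely many constants, while those created by two rounds can compare unbounded counters.

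**Structure of the paper.** Sec. 2 fixes notation and Sec. 3 proves that survivors exist. Sec. 4 treats the second round and Sec. 5 the third. Sec. 6 draws the consequences for verification and synthesis.

## 2 Preliminaries

A *game* consists of a finite set $P$ of players, a finite graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in P}$ of $V$, an initial vertex, weights $w_i:E\to\mathbb Q$, and a rational discount factor $\lambda\in(0,1)$. An *outcome* is an infinite path $\rho$ from the initial vertex, and
$$\mathsf{payoff}_i(\rho)=\sum_{n\ge0}\lambda^n w_i(\rho_n,\rho_{n+1}).$$
A *history* $h$ is a finite prefix of an outcome. We write $|h|$ for its number of edges, $\mathrm{acc}_i(h)$ for its discounted sum, and $\sqsubseteq$ for the prefix order.

Let $B=\max_{i,e}|w_i(e)|/(1-\lambda)$. For player $i$, the *residual* of a number $x$ at $h$ is $(x-\mathrm{acc}_i(h))/\lambda^{|h|}$. The payoff of any outcome extending $h$ has its residual in $[-B,B]$.

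A *strategy* of player $i$ chooses a successor after each history ending in $V_i$. These strategies form a set $\Sigma_i$. We write $u_i(\sigma,\tau)$ for the payoff of $\sigma\in\Sigma_i$ against a profile $\tau$ of the other players. A history or outcome is *compatible* with a strategy if it follows that strategy's choices.

**Iterated admissibility.** Let $\mathcal S_i^0=\Sigma_i$ and $\mathcal S^k_{-i}=\prod_{j\ne i}\mathcal S^k_j$. Write $\sigma\preceq_k\sigma'$ if $u_i(\sigma,\tau)\le u_i(\sigma',\tau)$ for all $\tau\in\mathcal S^k_{-i}$. Write $\sigma\prec_k\sigma'$ if, in addition, one of these inequalities is strict. Then
$$\mathcal S_i^{k+1}=\{\sigma\in\mathcal S_i^k\mid \text{no }\sigma'\in\mathcal S_i^k\text{ satisfies }\sigma\prec_k\sigma'\},\qquad \mathcal S_i^\omega=\bigcap_k\mathcal S_i^k .$$
The members of $\mathcal S_i^1$ are the *admissible* strategies. The problem $\mathsf{Reach}_k$ asks whether some outcome of a profile in $\mathcal S^k=\prod_i\mathcal S^k_i$ visits a given vertex.

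**Values.** Let $\mathbf{aVal}_i(h,\sigma)$ and $\mathbf{cVal}_i(h,\sigma)$ be the infimum and supremum of the payoffs of outcomes that extend $h$ and then follow $\sigma$. Their suprema over $\sigma$ are $\mathbf{aVal}_i(h)$ and $\mathbf{cVal}_i(h)$. Both are attained, and their residuals are computable rationals that depend only on the last vertex of $h$ [13]. Let $\mathbf{acVal}_i(h)$ be the supremum of $\mathbf{cVal}_i(h,\sigma)$ over the strategies that attain $\mathbf{aVal}_i(h)$.

**Theorem 1** ([6, Sec. 4]). *Suppose that antagonistic values are attained. A strategy $\sigma\in\Sigma_i$ is admissible if, and only if, every compatible history $h$ ending in $V_i$ satisfies*
$$\mathbf{cVal}_i(h,\sigma)>\mathbf{aVal}_i(h)\tag{1}$$
*or*
$$\mathbf{aVal}_i(h,\sigma)=\mathbf{cVal}_i(h,\sigma)=\mathbf{aVal}_i(h)=\mathbf{acVal}_i(h).\tag{2}$$

**Regular sets.** Strategies can be represented as sets of nodes in the tree of histories. A set of strategies is *effectively regular* if one can compute a monadic second-order (MSO) formula that defines it. The MSO theory of this tree is decidable [12].

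We use a standard property of $\lambda=1/p$ (cf. [4]). Along an edge $e$, a residual $r$ becomes $p(r-w_i(e))$. The residuals of a rational $x$ therefore have a common denominator, and only finitely many lie in $[-B,B]$. An outcome pays more than $x$ exactly when the residual eventually falls below $-B$, and less than $x$ exactly when it eventually exceeds $B$. So comparing a payoff with a rational constant is an $\omega$-regular, hence MSO-definable, condition.

## 3 Existence of Surviving Strategies

The next result extends [9, Thm. 2] to all finite rounds by a standard compactness argument. It allows us to use arbitrary strategies as dominators.

**Theorem 2.** *In every discounted-sum game, for all $k\in\mathbb N$ and $i\in P$:*

1. *A strategy $\sigma\in\mathcal S_i^k$ belongs to $\mathcal S_i^{k+1}$ if, and only if, no $\sigma'\in\Sigma_i$ satisfies $\sigma\prec_k\sigma'$.*
2. *For every $\sigma\in\Sigma_i$ there is $\sigma^*\in\mathcal S_i^{k+1}$ with $\sigma\preceq_k\sigma^*$.*

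*Proof.* We use induction on $k$. Every strategy is $\preceq_k$-below a member of $\mathcal S_i^k$. This is trivial for $k=0$, and otherwise follows from item 2 for $k-1$. Item 1 follows.

The space $\Sigma_i$ is compact in the product topology and payoffs are continuous. So the sets $\{\sigma'\mid\sigma\preceq_k\sigma'\}$ are compact, and every chain has an upper bound. By Zorn's lemma, $\sigma$ lies below a $\preceq_k$-maximal strategy. That strategy lies below some $\sigma^*\in\mathcal S_i^k$, which is then maximal too. ∎

## 4 Characterization of the Second Round

**Theorem 3.** *If $\lambda=1/p$ for an integer $p\ge2$, then $\mathcal S_i^1$ and $\mathcal S_i^2$ are effectively regular for every player $i$.*

Dominance compares the payoffs of two different branches, whereas our MSO formulas compare payoffs with constants. We show that finitely many constants suffice. Throughout this section, $\lambda=1/p$.

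**Promises.** A move of player $j$ from $h$ to $hv$ is a *promise* if $\mathbf{aVal}_j(hv)<\mathbf{aVal}_j(h)$ or $\mathbf{acVal}_j(h)>\mathbf{aVal}_j(h)$. This depends only on the edge taken. It is decidable, since the second condition can be written in MSO. A strategy *keeps* the promise if it satisfies (1) at $h$.

**Lemma 4.** *A strategy is admissible if, and only if, it keeps every promise that it makes at a compatible history.*

*Proof.* Condition (2) excludes a promise at $h$, which gives necessity.

Conversely, suppose that $\sigma$ keeps its promises and that (1) fails at a compatible history $h$. The move at $h$ is then no promise, so $\mathbf{acVal}_j(h)=\mathbf{aVal}_j(h)$. Condition (1) also fails at every compatible extension $g$ of $h$ with $\mathbf{aVal}_j(g)\ge\mathbf{aVal}_j(h)$. Hence $\sigma$ does not lower $\mathbf{aVal}_j$ there. The other players' moves never lower it.

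By induction, all compatible extensions of $h$ have antagonistic value at least $\mathbf{aVal}_j(h)$. By continuity, all compatible outcomes through $h$ pay at least that much. This gives (2). ∎

In particular, $\mathcal S_j^1$ is effectively regular.

**Demands.** A *demand* of player $j$ is a pair $(f,\theta)$, where $f$ is a history and $\theta\in\mathbb R\cup\{-\infty\}$. At an extension $g$ of $f$, the demand is:

- *met* if some $g'$ with $f\sqsubseteq g'\sqsubset g$ ends outside $V_j$ and has a successor $v$ with $g'v\not\sqsubseteq g$ and $\mathbf{cVal}_j(g'v)>\theta$;
- *lost* if it is not met and $\mathbf{cVal}_j(g)\le\theta$;
- *open* otherwise.

Thus it is not lost exactly when some outcome through $f$ pays $j$ more than $\theta$ and does not depart from $g$ by a move of $j$. Met and lost demands remain so, and only a move of $j$ can turn an open demand into a lost one. A promise from $h$ to $hv$ creates the demand $(hv,\mathbf{aVal}_j(h))$.

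Fix a player $i$, called Eve, and let $J=P\setminus\{i\}$. Fix a history $h$ ending in $V_i$ and two distinct successors $v,v'$. An extension $g$ of $hv$ or $hv'$ is *sound* if no demand created after $h$ by an opponent's promise is lost at $g$.

For $j\in J$, consider the promises of $j$ along $h$ that can be kept, given his moves along $h$, only by an outcome through $hv$ or $hv'$. Let $\theta_j$ be the largest threshold of their demands, or $-\infty$ if there are none. We call $(hv,\theta_j)$ and $(hv',\theta_j)$ the *inherited demands*. For $g$ in either branch, let $A(g)$ be the set of opponents whose inherited demand in that branch is not lost. Let $O(g)\subseteq A(g)$ be the set of those for whom it is open.

**Lemma 5.** *Histories $g\sqsupseteq hv$ and $g'\sqsupseteq hv'$ are compatible with a common profile in $\mathcal S_{-i}^1$ if, and only if, both are sound and $A(g)\cup A(g')=J$.*

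*Proof.* The condition says that each promise of each opponent $j$ along $g$ or $g'$ has a witnessing outcome that respects all of $j$'s moves along $g$ and $g'$. By Lem. 4, this is necessary.

For sufficiency, let $j$ follow $g$ and $g'$. When the play reaches the end of one of them, or leaves both, let him switch to a strategy that is admissible in the remaining subgame and attains its cooperative value. Thm. 2, applied to a cooperatively optimal strategy, provides one. The resulting strategy keeps the promises along $g$ and $g'$ by assumption, and all later ones by Lem. 4. ∎

An outcome $\rho$ is *sound* if its prefixes beyond $h$ are, and $A(\rho)$ denotes the eventual value of $A$ along it.

The sound extensions of $hv'$ form the unfolding of a finite arena. A state records the current vertex, the status of each inherited demand, and the residual thresholds of the open demands, inherited or created after $h$. Residuals below $-B$ are recorded as $-\infty$. The others are below $B$ and have a common denominator that does not depend on $h$. One computable arena therefore serves for all $h,v,v'$, with varying initial state. It has three properties.

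- **(P1)** The sets $A$ and $O$ never grow, and $A$ shrinks only when $O$ does.
- **(P2)** All of Eve's moves are present and preserve $A$. If $O\ne\emptyset$ and one of her moves preserves $O$, then her other moves make $O$ empty.
- **(P3)** Every opponent state has a move that preserves $A$.

For (P2), a move that leaves all these demands open has cooperative value above each of their thresholds. Declining it therefore meets them all. For (P3), the opponent chooses a cooperatively optimal move. If his two values coincide, he chooses one that preserves his antagonistic value, and so makes no promise.

A *target* is a map $t:2^J\to\mathbb R$ that is nondecreasing for inclusion. Eve *achieves* $t$ from a state if she can ensure $\mathsf{payoff}_i(\rho)\ge t(A(\rho))$ for every play $\rho$ of this arena from that state.

**Lemma 6.** *For each state $q$, one can compute a positive Boolean combination of conditions $t(K)\le\theta$, with $\theta\in\mathbb Q$, that holds exactly when Eve achieves the target $t$ from $q$.*

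*Proof.* We use induction on $|O(q)|$, measuring lengths and payoffs from $q$. Put $x=t(A(q))$. Delete all moves that shrink $A$. By (P2) and (P3), this leaves a discounted-sum game. Let $x^*$ be Eve's antagonistic value in it at $q$. If $O(q)=\emptyset$, the required formula is $x\le x^*$.

Suppose that $O(q)\neq\emptyset$. A history from $q$ is *inner* if $O$ is constant along it. An inner history $g$ is a *fork* if it ends at a state of Eve with an inner successor. By (P2), that successor is unique, and after any other move $A$ stays constant forever. Let $\mathrm{out}(g)$ be the best payoff she can guarantee by such another move, or $-\infty$ if there is none.

For an inner history $g$ that is not a fork, let $L_g(t)$ be the following condition. If Eve moves at $g$, then $t$ is achievable after some move. If an opponent moves at $g$, then $t$ is achievable after every non-inner move. By induction, $L_g$ has a formula of the required kind. It depends only on the last state of $g$ and the residuals of $t$ at $g$, and it is preserved when those residuals decrease.

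Let $T_x$ be the set of inner histories of which no proper prefix is a fork with $\mathrm{out}\ge x$. We claim that
$$t\text{ is achievable}\iff x\le x^*\text{ and }L_g(t)\text{ holds for every non-fork }g\in T_x.\tag{3}$$
A strategy achieving $t$ guarantees $x$ in the pruned game. It must take the inner move at forks with $\mathrm{out}<x$, so it is compatible with all of $T_x$. This proves necessity. For the same reason, an optimal strategy of the pruned game is compatible with all of $T_{x^*}$.

For sufficiency, Eve takes inner moves until she meets a fork with $\mathrm{out}\ge x$, where she leaves and guarantees $x$. If the play ceases to be inner at a non-fork $g$, then $L_g(t)$ supplies her continuation. A play that remains inner has all its prefixes in $T_x\subseteq T_{x^*}$. It follows the optimal strategy just mentioned, so it pays at least $x^*$. This proves (3).

It remains to bound the length of the histories needed in (3). Assume $x\le x^*$. We make two observations.

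*(a)* Through each $g\in T_{x^*}$ passes a play that pays at least $x^*$. Hence every play through $g$ pays at least $x^*-2B\lambda^{|g|}$.

*(b)* There is a computable $N$ such that the conditions $L_g(t)$ for $g\in T_{x^*}$ follow from those with $|g|\le N$.

To prove (b), let $r(g)$ be the residual of $x^*$ at $g\in T_{x^*}$. The play in (a) shows that $r(g)\le B$. If $r(g)<-B$, then $L_g(t)$ holds trivially. Otherwise the pair consisting of the state and of $r$ ranges, along $g$, over a computable finite set. Let $N$ be its size.

The sequence of these pairs determines membership in $T_{x^*}$. Removing cycles thus gives $g_0\in T_{x^*}$ with the same final pair as $g$ and with $|g_0|\le\min(N,|g|)$. For $K\subseteq A(q)$, the residual of $t(K)$ at $g$ is
$$r(g)-\frac{x^*-t(K)}{\lambda^{|g|}}.$$
As $t(K)\le x^*$, this is at most its residual at $g_0$. So $L_{g_0}(t)$ implies $L_g(t)$, which proves (b).

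Choose a rational $\varepsilon>0$ such that no fork of length at most $N$ has $\mathrm{out}\in[x^*-\varepsilon,x^*)$. Choose $N'\ge N$ with $2B\lambda^{N'}\le\varepsilon$. If $x\le x^*-\varepsilon$, then (a) makes all conditions beyond length $N'$ trivial. If $x>x^*-\varepsilon$, then $T_x$ and $T_{x^*}$ agree up to length $N$, and (b) applies. Therefore (3) is equivalent to the finite formula
$$x\le x^*\ \wedge\bigwedge_{\substack{g\text{ inner non-fork}\\|g|\le N'}}\Big(L_g(t)\ \vee\bigvee_{\text{forks }f\sqsubset g}x\le\mathrm{out}(f)\Big),$$
in which comparisons with $-\infty$ are omitted. ∎

*Proof of Thm. 3.* Collect the constants $\theta$ of all the formulas of Lem. 6. Let $\Theta$ consist of $B$ and all numbers $w_i(e)+\lambda\theta$ with $e\in E$. For a history $h$, let $\Theta_h$ be the set of numbers whose residual at $h$ lies in $\Theta$.

Say that $\sigma'$ *separates* $\sigma$ at $h$ if the following hold.

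- Both strategies are compatible with $h$, and they agree on all histories that do not extend $h$.
- For each $\tau\in\mathcal S^1_{-i}$ compatible with $h$, some $\theta\in\Theta_h$ satisfies $u_i(\sigma,\tau)\le\theta\le u_i(\sigma',\tau)$.
- For some such $\tau$ and $\theta$, one of the two inequalities is strict.

This relation is MSO-definable and implies $\sigma\prec_1\sigma'$. By Thm. 2, it suffices to show that every $\prec_1$-dominated strategy is separated.

Let $\sigma\prec_1\sigma'$. Take a profile that gives a strict inequality, and let its two outcomes split at $h$, into $hv$ and $hv'$. Replacing $\sigma'$ by $\sigma$ outside the subtree of $h$ preserves dominance. Define a target by
$$t(K)=\sup\{\mathsf{payoff}_i(\rho)\mid \rho\sqsupseteq hv\text{ is sound and compatible with }\sigma,\ A(\rho)\cup K=J\},$$
with $\sup\emptyset=\mathrm{acc}_i(h)-B\lambda^{|h|}$.

The strategy $\sigma'$ achieves $t$ after $hv'$. Indeed, let $\rho,\rho'$ be sound outcomes of $\sigma,\sigma'$ in the two branches, with $A(\rho)\cup A(\rho')=J$. By Lem. 5, any two of their prefixes are compatible with a common admissible profile. Dominance and continuity give $\mathsf{payoff}_i(\rho)\le\mathsf{payoff}_i(\rho')$.

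Round each $t(K)$ up to $\Theta_h$. By Lem. 6, the rounded target is still achievable after $hv'$. Let $\sigma''$ move to $v'$ at $h$, achieve this target, and agree with $\sigma$ outside the subtree of $h$. By Lem. 5, it satisfies the first two conditions of separation.

If it fails the third, then $u_i(\sigma,\tau)\in\Theta_h$ for every $\tau\in\mathcal S^1_{-i}$ compatible with $h$. In that case $\sigma'$ itself separates $\sigma$, with $\theta=u_i(\sigma,\tau)$. ∎

## 5 Undecidability of the Third Round

**Theorem 7.** *There is a constant $c$ such that, for every rational $\lambda\in(0,1)$, the problem $\mathsf{Reach}_3$ is undecidable for games with discount factor $\lambda$ and at most $c$ players.*

Each round has its own task. The first constrains auxiliary players, called guards, as Adam was constrained in the introductory example. The second forbids chosen pairs of moves to a player Adam. The third forces a player Eve to update two counters correctly.

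**Counter machines.** We present a two-counter machine as a finite graph of instructions. Instruction $e$ has an update $\Delta(e)\in\{-1,0,1\}^2$ and a set $Z(e)\subseteq\{1,2\}$. The initial instruction has $Z=\{1,2\}$. The final instruction has no successor, and the others have one or two.

A *halting run* is a path $e_0,\dots,e_m$ from the initial to the final instruction, together with vectors $c_n\in\mathbb N^2$ that vanish on $Z(e_n)$ and satisfy $c_{n+1}=c_n+\Delta(e_n)$. Its existence is undecidable [11].

**Blocks.** We describe games by finitely many finite trees, called *blocks*. A leaf is either a *link* to the root of a block or a *terminal* carrying a payoff vector. The *level* of a history is the number of links it has followed. A terminal with vector $y$ reached at level $n$ pays $\delta^n y$. A play that reaches no terminal pays $0$.

All our blocks have size bounded by an absolute constant. Fix a larger integer $\ell$ with $\delta=\lambda^\ell\le1/2$, and put $H=1/\delta$. To obtain a $\lambda$-discounted game, pad every path from a root to a link to length $\ell$. Put each terminal's vector, suitably rescaled, on its incoming edge, and add a zero-weight loop.

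**The skeleton.** We begin with a game between Eve and Adam in which only Eve's payoffs are specified. It has three kinds of blocks.

- In the *counter block* $C$, Eve either waits, following a link to $C$, or stops. If she stops, Adam chooses a sign $+$ or $-$, and she receives $1$ or $-1$. The block $C^0$ is the same without the option to wait.
- The *probe block* $P_d$, for $-1\le d\le3$, is like $C$. Its link leads to $P_d$, and its signs pay $\delta^d$ and $-1$.
- In the *instruction block* $I_e$, Eve either proceeds or, if $e$ is not final, chooses one of four *checks*. After a check, Adam either *concedes*, paying her $H$, or *contests*, following a link to a probe. If she proceeds, Adam chooses counter 1, counter 2, or *next*. Counter $s$ is a link to $C^0$ if $s\in Z(e)$, and to $C$ otherwise. After *next*, Eve chooses a successor $e'$ of $e$ and follows a link to $I_{e'}$. For the final instruction, *next* leads to a terminal $\mathsf{halt}$ with payoff $0$.

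The game starts in the block of the initial instruction. Each check concerns two counter branches $X^+$ and $X^-$ and uses a probe $P_d$. For each $s\in\{1,2\}$ there are two checks.

| $X^+$ | $X^-$ | $d$ |
|---|---|---|
| counter $s$ of the next instruction block | counter $s$ of this block | $\Delta_s(e)+2$ |
| counter $s$ of this block | counter $s$ of the next instruction block | $-\Delta_s(e)$ |

In a counter branch of an instruction block at level $n$, Eve represents the value $z$ by stopping at level $n+1+z$. Let $a,b\in\mathbb N\cup\{\infty\}$ be her stopping levels in $X^+$ and $X^-$. The check is *passed* if $a<b+d$. For consecutive finite values $z,z'$, the first row says $z'\le z+\Delta_s(e)$ and the second says $z'\ge z+\Delta_s(e)$.

**Conflicts.** A *conflict* is a pair of paths from the root of a block. The paths split at a vertex of Eve, and each ends with a move of Adam. We specify the conflicts by their last moves.

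- **(C1)** The sign $-$ in $C$ conflicts with $+$ in the following copy of $C$.
- **(C2)** The sign $+$ in $P_d$ conflicts with $-$ in the following copy of $P_d$.
- **(C3)** Contesting a check conflicts with each of the following: the sign $+$ in the first block of $X^-$; the move *next* in the next instruction block; and every move into a counter of this or the next instruction block other than $X^+$ and $X^-$.
- **(C4)** The sign $-$ in the first probe block of a check conflicts with the move into $X^+$.

Conflicts that involve the next instruction block are declared for each successor of $e$. Every path in a conflict follows at most two links.

A strategy of Adam is *legal* if it is never compatible with both paths of a conflict from the same history. For instance, it is legal to concede every check and use a constant sign in each counter branch. It is also legal to go to one check, contest only that one, and do either of the following if Eve proceeds instead.

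- **(L$^-$)** Go to $X^-$ and play $-$ there, using either constant sign in the probe.
- **(L$^+$)** Go to $X^+$ and play $+$ there, using $+$ in the probe.

In particular, every history of the skeleton is compatible with a legal strategy.

**Fuses.** We add a player *Nature* whose payoff is always $0$, so that all its strategies survive. We also need branches that disappear at a prescribed round.

In an *$m$-fuse*, a player $T_m$ either *closes*, ending the game, or *opens*. After he opens, Nature chooses between a given subgame, the *payload*, and, if $m>1$, an $(m-1)$-fuse whose payload is a terminal. Player $T_m$ receives $0$ if he closes. If he opens, he receives $1$ if $T_{m-1}$ then opens, and $-1$ otherwise. These players move and are paid only in their fuses, and each moves at most once in a play.

**Lemma 8.** *The strategy of $T_m$ that always opens survives $m-1$ rounds. No outcome of $\mathcal S^m$ opens an $m$-fuse.*

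*Proof.* Both statements are clear for $m=1$. Let $m>1$ and $k<m-1$. At any fuse reachable against $\mathcal S^k$, Nature can choose the inner fuse, and by induction $T_{m-1}$ can open it. Closing is then strictly worse, so the strategy that always opens survives round $k+1$.

Against $\mathcal S^{m-1}$ the inner fuse is not opened, again by induction. A remaining strategy that opens a reachable $m$-fuse is therefore dominated by closing it. ∎

**The game.** We extend the skeleton in three steps. The new terminals are called *aborts*. Unless stated otherwise, an abort pays Eve $H$ if she has chosen a check and $-H$ if she has not, and pays $0$ to everyone else.

*Step 1.* After each move of Adam, insert a vertex where Nature can go on, abort with Adam's payoff $1$, or abort with his payoff $-1$. After each move of Eve, insert a vertex where Nature can go on, abort, or enter a 2-fuse. In the payload, Nature chooses $H$ or $-H$ as Eve's payoff. All these vertices belong to the block of the move.

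*Step 2.* For a conflict $\kappa$, let $U_\kappa$ be the union of its two paths after Step 1. Its *guarded edges* are the last edge of each path, and all edges that leave $U_\kappa$ from a vertex that is neither owned by Adam nor the end of a path.

Assign a player, called a *guard*, to each guarded edge of $\kappa$. Insert on that edge a vertex where he *bets* or *passes*. If he bets, Nature chooses an abort that pays him $2\delta^{-j}$ or $-2\delta^{-j}$, where $j\le2$ is the number of links followed since the block of $\kappa$. If he passes, Nature can abort or go on. Several guards on one edge are placed in sequence.

*Step 3.* At the beginning of each block, insert the following for each of its conflicts $\kappa$ in turn. First, each guard of $\kappa$ may *quit*, which is an abort paying him $1$. Then Adam may *appeal*. If he does not, Nature can abort or go on.

In an appeal, the guards of $\kappa$ are asked in turn whether they *raise a flag*. At the first raised flag, Nature chooses an abort that pays this guard $2$ or $-2$, and Adam receives $2$ in both cases. If no flag is raised, the play ends in an ordinary abort.

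A *post* is a guarded edge of a particular occurrence of a conflict. We name its guard by the level of that occurrence modulo $3$, the index of the conflict in its block, and the index of the edge. The number of players is then an absolute constant. Along a play, the posts of one guard start at least three levels apart, so their vertices do not interleave. The game is finite, since a block only needs to remember its level modulo $3$ and the last two links followed. We identify skeleton paths with the corresponding paths of this game.

A guard's strategy is *standard* if it never quits and, at each post, either raises the flag and passes, or does not raise it and bets. By default we use the first option. A strategy of Adam is *standard* if it follows a legal strategy and appeals at no more than one history. Every history that contains no quit and does not enter a fuse is compatible with standard strategies.

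**Lemma 9.** *All strategies of Eve survive two rounds. All standard strategies of Adam and the guards survive three rounds.*

*Proof.* We proceed round by round. Suppose that a competitor first deviates from one of the listed strategies at some history. It suffices to find a surviving profile that reaches this history and makes the competitor strictly worse. By induction, we may use arbitrary strategies of Eve and Nature, and standard ones of Adam and the guards.

*Eve, in the first two rounds.* Nature enters the fuse after both moves, and $T_2$ opens, as Lem. 8 permits. Nature chooses $H$ after her move and $-H$ after the competitor's.

*A guard.* Let the post start at level $n$. If the competitor quits, the other players lead the play to the flag that the standard strategy raises, or to the edge on which it bets. Nature then gives him $2\delta^n>\delta^n$. At a flag or bet vertex, one move yields $\pm2\delta^n$ at Nature's choice, and the other can be made to yield $0$. So either move can be made strictly better.

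*Adam.* At a skeleton vertex, Nature uses the aborts of Step 1 to reward his move and punish the competitor's. If he appeals, a raised flag gives him a positive payoff, while Nature aborts with payoff $0$ against the competitor.

It remains to consider the case where he declines the appeal of a conflict $\kappa$ and the competitor appeals. Let the guards of this occurrence of $\kappa$ raise no flag, so that the competitor receives $0$. By legality, Adam departs from one of the two paths. Let the others follow that path until his first departure. No guarded edge of $\kappa$ is used, up to and including this move. If the move is an appeal for another conflict, a raised flag gives him a positive payoff. Otherwise Nature gives him one by Step 1. ∎

**Lemma 10.** *No strategy of Adam in $\mathcal S^2$ is compatible with both paths of a conflict from the same history.*

*Proof.* Consider an occurrence of a conflict $\kappa$ at level $n$. Suppose that a guard does not quit, does not raise his flag and does not bet at one of its posts. He can then receive at most $2\delta^{n+3}<\delta^n$, so quitting dominates. Hence an admissible guard who neither quits nor raises his flag bets.

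Let Adam's strategy be compatible with both paths. Compare it with the strategy that instead appeals at this occurrence of $\kappa$, against an admissible profile that reaches the appeal vertex.

If a flag would be raised, the appeal yields $2\delta^n$, the largest payoff still possible. Otherwise the appeal yields $0$, and all guards of $\kappa$ bet. The original strategy keeps to $U_\kappa$ and makes no appeal on it. So the play ends in an abort of Step 2 or 3, at the latest on its first guarded edge of $\kappa$. Adam again receives $0$.

Finally, the appeal is strictly better when default guards raise their flags and Nature aborts just after the appeal is declined. By Lem. 9 and Thm. 2, the original strategy does not survive the second round. ∎

**Lemma 11.** *Let $\sigma$ be a strategy of Eve that is compatible with a history leading to $\mathsf{halt}$. If some check along this history has $b<\infty$ and $a\ge b+d$, then $\sigma$ does not survive three rounds.*

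*Proof.* Let the check be at level $n$, so that $b\ge n+1$. Let $\sigma'$ choose this check and stop in its probe at level $b$. Take a profile in $\mathcal S^2$ of the other players that reaches this choice, and let $\rho,\rho'$ be its outcomes against $\sigma,\sigma'$. By Lems. 8 and 9, neither opens a fuse. Since $\sigma$ chooses no check, $\rho$ pays at most $\delta^{n+1}$.

If Adam does not contest in $\rho'$, then $\rho'$ pays $H\delta^n$, which is more. Suppose that he contests. Then $\rho'$ pays $-\delta^b$, or $\delta^{b+d}$, or $H\delta^j$ for some $j\le b$. Thus it pays at least $-\delta^b$, and at least $\delta^{b+d}$ unless it contains the sign $-$. By Lem. 10 and (C3), there are three cases.

- *The outcome $\rho$ aborts in one of the two instruction blocks.* It pays at most $-H\delta^{n+1}\le-\delta^b$.
- *It enters $X^-$.* If it contained $+$, then Adam's strategy would be compatible with the sign vertices of all earlier blocks of $X^-$. By (C1), it would choose $+$ at each of them, contrary to (C3). So $\rho$ ends with $-$ or aborts at a level at most $b$. It pays at most $-\delta^b$.
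- *It enters $X^+$.* It pays at most $\delta^a\le\delta^{b+d}$, where $\delta^\infty=0$. If $\rho'$ contained $-$, then by (C2) Adam would choose $-$ in the first probe block, contrary to (C4). So $\rho'$ pays at least $\delta^{b+d}$.

Hence $\sigma\preceq_2\sigma'$. The inequality is strict when standard strategies lead to Eve's choice and Nature aborts after either move. Thm. 2 concludes. ∎

*Proof of Thm. 7.* We show that an outcome of $\mathcal S^3$ visits $\mathsf{halt}$ exactly when the machine has a halting run. The copies of $\mathsf{halt}$ may be merged into one vertex.

$(\Rightarrow)$ Consider Eve's stopping levels along such an outcome. The initial counter values are $0$. If the current values are finite, Lem. 11 applied to the first row of the table shows that the next ones are finite too. Lem. 11 then applies to both rows, so the updates are exact. The blocks $C^0$ enforce the zero tests. We obtain a halting run.

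$(\Leftarrow)$ Let $\sigma$ follow a halting run and represent its counter values, so that every check is passed. By Thm. 2, Eve has a strategy $\sigma^*$ in $\mathcal S^3$ with $\sigma\preceq_2\sigma^*$. We claim that $\sigma^*$ follows the same history to $\mathsf{halt}$.

Otherwise, consider its first departure. We use default guards and a legal Adam who never appeals, and we let Nature go on unless stated otherwise.

- If $\sigma^*$ chooses another instruction, Nature aborts there with a negative payoff. The play of $\sigma$ continues to $\mathsf{halt}$ and pays $0$.
- If $\sigma^*$ chooses a check and stops at a level $j<b$, Adam uses (L$^-$) with the sign $-$ in the probe. Then $\sigma$ obtains $-\delta^b>-\delta^j$.
- If $\sigma^*$ chooses a check and stops at a level $j\ge b$, possibly $\infty$, Adam uses (L$^+$). Then $\sigma$ obtains $\delta^a>\delta^{j+d}$, because $a<b+d$.

By Lem. 9, each case contradicts $\sigma\preceq_2\sigma^*$. This proves the claim.

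Now let Adam always choose *next* and concede every check, let the guards play by default, and let Nature always go on. These strategies survive three rounds. Together with $\sigma^*$ and any surviving strategies of $T_1,T_2$, they reach $\mathsf{halt}$. ∎

## 6 Applications and Future Works

**Model checking and synthesis under two rounds.** The logic $\mathsf{LTL}_{\mathsf{payoff}}$ used in [6] extends LTL with comparisons between a player's payoff from the current position and a rational constant.

**Corollary 12.** *Let $\lambda=1/p$ for an integer $p\ge2$, and let $k\le2$. Given a game, a player $i$ and an $\mathsf{LTL}_{\mathsf{payoff}}$ formula $\varphi$, one can decide:*

1. *whether all outcomes of $\mathcal S^k$ satisfy $\varphi$;*
2. *whether some strategy in $\mathcal S_i^k$ enforces $\varphi$ against $\mathcal S_{-i}^k$.*

*Proof.* By Thm. 3, both statements can be effectively written as MSO sentences over the tree of histories. ∎

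**Later rounds and the limit.** Thm. 7 concerns a vertex that may be reached arbitrarily late. One more round brings the answer to the first move of the game.

**Theorem 13.** *There is a constant $c'$ such that the following holds for every rational $\lambda\in(0,1)$ and every $k\in\{4,5,\dots\}\cup\{\omega\}$. The problem $\mathsf{Reach}_k$ is undecidable for games with discount factor $\lambda$ and at most $c'$ players, even when $\mathcal S^4=\mathcal S^\omega$. Moreover, no algorithm approximates the supremum of a given player's payoffs over the outcomes of $\mathcal S^k$ with additive error below $1/2$.*

*Proof.* Let $\mathcal G$ be the game of Sec. 5. A new player $R$ first chooses between a terminal $\mathsf{out}$ and a vertex where Nature chooses between two fuses, operated by fresh players:

- a 3-fuse whose payload lets Nature pay $R$ either $1$ or $-1$;
- a 4-fuse whose payload is $\mathcal G$.

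Inside $\mathcal G$, player $R$ receives a positive payoff at $\mathsf{halt}$ and $0$ otherwise. All unspecified payoffs are $0$.

By Lem. 8, the first payload keeps both choices of $R$ alive for three rounds. The second payload remains reachable during those rounds, so elimination inside $\mathcal G$ proceeds as before.

Against $\mathcal S^3$, the first payload is unreachable and the second is still reachable. Entering therefore guarantees $R$ at least $0$, and it can give him more exactly when the machine halts. So $\mathsf{out}$ survives the fourth round exactly when the machine does not halt.

No outcome of $\mathcal S^4$ opens either fuse. All remaining outcomes pay $0$ to everyone, so $\mathcal S^4=\mathcal S^\omega$.

For the last statement, add a player who has no moves and receives $1$ at $\mathsf{out}$ and $0$ elsewhere. ∎

**Open questions.** Our reduction uses many players, and we do not know whether undecidability already occurs with two. For discount factors not of the form $1/p$, the second round remains open. Residual thresholds can then take infinitely many values, as in the target discounted-sum problem [5]. Finally, Thm. 2 concerns finite rounds only, and we do not know whether $\mathcal S^\omega$ can be empty.
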